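# When the force of a single muscle solves the inverse optimization problem of load sharing

Claude

*Autonomous unpublished manuscript*

**Introduction**: Many combinations of muscle forces produce the same joint moment, and one of them is usually selected by minimizing a sum of costs [3]. Siemieński [1, 2] recovered the cost from the forces of two muscles, using Schröder's equation and Koenigs's limit [4]. The later uniqueness theory for additive objectives [5] assumes that all forces are observed. Recent studies fit prescribed basis costs [6] or reduce the problem to Schröder's equation again [7].

Measuring a tendon force is invasive, while measuring a joint moment is not. It is therefore natural to ask whether one force, recorded against the moment, is enough. With two muscles the second force follows by subtraction. With three or more, only a weighted sum of the unobserved forces is available. This case does not seem to have been studied.

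**Objective**: To decide, for one joint with known moment arms and exact data, which muscles determine the cost on their own, and to construct the cost from such a record.

**Methods**: Consider

$$\sum_{i=1}^n r_iF_i=M,\qquad K=\sum_{i=1}^n J(F_i)\to\text{Minimum},\qquad 0\le F_i<X\le\infty,$$

where the moment arms $r_i>0$ are not all equal. A *cost* is a function $J\in C^1[0,X)$ whose derivative is an increasing homeomorphism onto $[0,\infty)$. For $0<M<X\sum r_i$ the unique minimizer satisfies $J'(F_i)=\lambda r_i$.

The *profile* of a cost is $v(t)=(J')^{-1}(e^t)$. Every increasing homeomorphism $\mathbb R\to(0,X)$ is a profile. Two costs are *equivalent* if $\tilde J=cJ+c'$ with $c>0$, that is, if their profiles are translates.

A cost is *regular* if $v'$ is continuous and positive and the following limits are finite and positive:

$$q_0=\lim_{t\to-\infty}\frac{v'}{v},\qquad q_\infty=\lim_{t\to+\infty}\frac{v'}{v}\ \ (\text{if }X=\infty),\qquad \lim_{t\to+\infty}\frac{v'}{X-v}\ \ (\text{if }X<\infty).$$

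Here $v'/v=J'/(xJ'')$ at $x=v(t)$. The power cost $x^p$, $p>1$, is regular with $q_0=q_\infty=1/(p-1)$. Finite positive sums of such powers are regular, and so is the saturating cost $-\sqrt{1-x^2}$.

Fix the observed muscle $k$. Put $I=\{i:r_i\ne r_k\}$ and

$$a_i=\log(r_i/r_k),\qquad A=\max|a_i|,\qquad Pu(t)=\sum_{i\in I}r_iu(t+a_i),\qquad \phi(s)=\sum_{i\in I}r_ie^{sa_i}.$$

The *record* $N(x)$ is the moment carried by the muscles in $I$ when $F_k=x$. It is observable, being $M-x\sum_{i\notin I}r_i$. The record is *complete* if it is known on all of $(0,X)$. When $F_k=v(t)$ we have $F_i=v(t+a_i)$, so the inverse problem is to solve

$$Pv=N\circ v. \tag{1}$$

Let $\Sigma$ be the additive semigroup and $G$ the closed group generated by the steps $a_i$. The moment arms are *incommensurable* if $G=\mathbb R$. For $n\ge3$, almost all are.

For $X<\infty$, (1) is a travelling-front equation. Uniqueness of monostable fronts is a classical subject [8, 9], from which I borrow the characteristic function $\phi$ and the rescaling of tails. Here the kernel is atomic, profiles may be unbounded, and no general sign condition is placed on $N(x)-\phi(0)x$. The main step is to show that the horizontal displacement between two solutions is harmonic for a Markov chain. The classical near-maximum argument for the Choquet–Deny theorem is then adapted to this chain. The following result is also used.

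*Deny's theorem* [10]. If $c>0$, and $U\ge0$ is a locally bounded Borel function on $G$ with $PU=cU$, then $U$ equals, Haar-almost everywhere, a nonnegative combination of the functions $e^{st}$ with $s$ real and $\phi(s)=c$.

**Results and conclusions**: The answer depends on how $r_k$ compares with $r_{\max}=\max r_i$ and with the weighted geometric mean

$$r_*=\exp\frac{\sum_{i=1}^n r_i\log r_i}{\sum_{i=1}^n r_i}.$$

The function $\phi$ is strictly convex, and $\phi'(0)$ has the sign of $r_*-r_k$.

**Theorem 1.** *Let $J$ be a regular cost and $\tilde J$ any cost with the same $X$. Suppose that one of the following holds.*

- (a) *$r_k=r_{\max}$, and both costs give the same $F_k$ for $0<M\le M_0$.*
- (b) *$X<\infty$, $k$ is arbitrary, and both costs give the same $F_k$ for all $M$.*
- (c) *$X=\infty$, $r_k\le r_*$, and both costs give the same $F_k$ for all $M$.*

*Then at these moments they give the same force in every muscle. If the moment arms are incommensurable, the costs are equivalent on the observed range of $F_k$.*

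*The restrictions on $k$ are sharp in the following sense, with $X=\infty$.*

- (d) *If $r_*<r_k<r_{\max}$, there are two different power costs with the same complete record.*
- (e) *Let $r_k<r_{\max}$, let the moment arms be incommensurable, and fix $M_0$. For every power cost, except at most one, some regular cost gives the same $F_k$ for $M\le M_0$ but different forces at arbitrarily small moments.*

For example, take moment arms in the ratio $81:289:324$. The quadratic and cubic costs then give the same force in the middle muscle at every load, because $81^2+289^2+324^2=17(9^3+17^3+18^3)$. Their forces in the first muscle differ by the factor $17/9$.

The cost can be constructed by iterating $Su=N^{-1}\circ Pu$. For $X<\infty$ we also use the *reflection*

$$\hat v(t)=X-v(-t),\qquad \hat a_i=-a_i,\qquad \hat N(x)=X\phi(0)-N(X-x).$$

It preserves (1) and regularity, and replaces $\phi(s)$ by $\phi(-s)$.

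**Theorem 2.** (i) *Let $r_k=r_{\max}$. Let $N\in C^1[0,x_0]$ be any function with*

$$N(0)=0,\qquad N'>0,\qquad \sup N(x)/x<\phi(0),\qquad N'(x)=N'(0)+O(x^\gamma)\ \text{ as }x\to0,$$

*where $0<\gamma\le1$. Extend it to an unbounded function on $[0,\infty)$ with the same properties, and define $q>0$ by $\phi(q)=N'(0)$. Then*

$$v=\lim_{m\to\infty}S^m(e^{qt})$$

*exists, with geometric convergence on every left half-line. It is the profile of a cost with record $N$, and the conclusion of Theorem 1(a) holds for this cost.*

(ii) *Let $N$ be the complete record of a regular cost, with incommensurable moment arms and $r_k\le r_*$. For $0<\ell<X$ put $w_0=\ell\,1_{[0,\infty)}$, and let $w_{m+1}=Sw_m$ on $t<0$ and $w_{m+1}=\ell$ on $t\ge0$. Then $w_m$ increases to a limit $w^\ell$. Fix $x_*\in(0,X)$ and put $t_\ell=\sup\{t:w^\ell(t)<x_*\}$. As $\ell\to X$, the functions $w^\ell(\cdot+t_\ell)$ converge locally uniformly to the profile normalized by $v(0)=x_*$. If $X<\infty$ and $r_k>r_*$, the same holds for the reflected data.*

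In the exceptional range $r_*<r_k<r_{\max}$, the function $\phi$ has its minimum at some $s_*>0$ and returns to the value $\phi(0)$ at some $s_0>s_*$. These two numbers decide which costs can still be identified.

**Theorem 3.** *Let $X=\infty$ and $r_*<r_k<r_{\max}$, with incommensurable moment arms. Let $J$ be regular, with $J'/(xJ'')=q_0+O(x^\gamma)$ at $0$ and $q_\infty+O(x^{-\gamma})$ at $\infty$ for some $\gamma>0$. Assume $q_0\notin\{s_*,s_0\}$ and $q_\infty\ne s_*$. Then the complete record determines $J$ among all costs, up to equivalence, if and only if*

$$q_0>s_0\qquad\text{or}\qquad q_\infty<s_*<q_0 .$$

*Otherwise a continuum of pairwise inequivalent costs share the record.*

The proofs rest on four lemmas. These use only that the weights $r_i$ are positive and the steps $a_i$ nonzero, so they also apply after reflection.

Let $v$ be a regular profile with record $N$, and let $\Omega$ be $\mathbb R$ or a left half-line. Let $u:\mathbb R\to(0,X)$ be nondecreasing, possibly discontinuous, with $u(-\infty)=0$ and $Pu=N\circ u$ on $\Omega$. If $\Omega=\mathbb R$, assume also $u(+\infty)=X$. Put $\psi=v^{-1}\circ u$ and $d(t)=\psi(t)-t$. Then

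$$\sum_{i\in I} r_i\,[\,v(\psi(t+a_i))-v(\psi(t)+a_i)\,]=0\qquad(t\in\Omega). \tag{2}$$

The two arguments in the $i$-th bracket differ by $d(t+a_i)-d(t)$. The mean value theorem gives points $\xi_i$ between them such that

$$d(t)=\sum_{i\in I}\pi_i(t)\,d(t+a_i),\qquad \pi_i(t)=\frac{r_iv'(\xi_i)}{\sum_{j\in I}r_jv'(\xi_j)}. \tag{3}$$

**Lemma 1.** *For each $L>0$, the difference $\psi(t+L)-\psi(t-L)$ is bounded on $\Omega$. Moreover $\pi_i\ge\kappa$ on $\Omega$ for some $\kappa>0$.*

*Proof.* Since $\psi$ is monotone, it suffices to bound $|\psi(t+b)-\psi(t)|$ for one $b\ne0$ near each infinite end of $\Omega$.

If all steps have the same sign, (2) gives $|\psi(t+a_i)-\psi(t)|\le|a_i|$ for some $i$. The shortest step then serves as $b$.

Otherwise take $a_j>0$. Since $\log v$ is Lipschitz, $N(x)\le Cx$, and so $r_ju(t+a_j)\le Cu(t)$. This gives the bound near every end where $v'/v$ has a positive limit. The upper end for $X<\infty$ follows by reflection.

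The $\xi_i$ therefore stay within a bounded distance of $\psi(t)$. By regularity, $v'$ varies by a bounded factor over such distances. ∎

**Lemma 2.** *Let $q^-\le q^+$ be the least and greatest nonnegative roots of $\phi(s)=\phi(q_0)$, and let $0<b\in G$. As $t\to-\infty$, all limit points of $u(t+b)/u(t)$ lie in $[e^{q^-b},e^{q^+b}]$. If $X=\infty$ and $\Omega=\mathbb R$, the same holds at $+\infty$ with $q_\infty$ in place of $q_0$.*

*Proof.* Let $t_m\to-\infty$. By Lemma 1 and Helly's theorem, a subsequence of $u(t_m+\cdot)/u(t_m)$ converges pointwise to a finite nondecreasing function $U$ with $U(0)=1$. Since $N(x)/x\to\phi(q_0)$ as $x\to0$, we have $PU=\phi(q_0)U$.

Apply Deny's theorem. By monotonicity the representation holds everywhere on $G$ and contains no negative exponent. Hence $e^{q^-b}\le U(b)\le e^{q^+b}$. The proof at $+\infty$ is the same. ∎

Fix a coset of $G$. Let $\Gamma$ be its intersection with $\Omega$, and let $W_T$ be its intersection with $[T,T+A]$. Consider the property

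$$\inf_{W_T}d\le d(t)\le\sup_{W_T}d. \tag{4}$$

**Lemma 3.** *If $\phi(q_0)>\phi(0)$ and $(-\infty,T)\subset\Omega$, then (4) holds for every $t\in\Gamma$ with $t<T$.*

*Proof.* By convexity, $\phi'(q_0)>0$ and $q^-=q^+=q_0$. In particular some $a_j$ is positive. Lemma 2 gives $\psi(y+a_i)-\psi(y)\to a_i$ as $y\to-\infty$, whence $\pi_i(y)\to r_ie^{q_0a_i}/\phi(q_0)$. Thus $\sum\pi_i(y)a_i\ge\mu>0$ on some half-line $y\le T_1$.

Choose $\beta>0$ with $\kappa e^{\beta a_j}\ge2$, and $B$ with $Be^{\beta T_1}\ge A+\mu$. Then $g(y)=y+Be^{\beta y}$ satisfies

$$\sum\pi_i(y)\,g(y+a_i)\ge g(y)+\mu\qquad(y\in\Omega).$$

Start at $t$ the chain $Y$ that jumps from $y$ to $y+a_i$ with probability $\pi_i(y)$. Stop it at the first time $\nu$ with $Y_\nu\ge T$. The last inequality gives $\mu\,\mathbb E\nu\le g(T+A)-g(t)<\infty$.

By (3) and Lemma 1, $d(Y_{m\wedge\nu})$ is a martingale with bounded increments. Optional stopping gives $d(t)=\mathbb E\,d(Y_\nu)$, and $Y_\nu\in W_T$. ∎

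**Lemma 4.** *Fix an infinite end of $\Omega$. Suppose that each $t\in\Gamma$ satisfies (4) for all $T$ sufficiently near that end. Then $d$ is constant on $\Gamma$.*

*Proof.* By Lemma 1 the oscillation of $d$ on $W_T$ is bounded uniformly for $T\in\Omega$. Hence $d_-=\inf_\Gamma d$ and $d_+=\sup_\Gamma d$ are finite. As $T$ tends to the chosen end, $\inf_{W_T}d\to d_-$ and $\sup_{W_T}d\to d_+$.

Take $t_m\in\Gamma$ tending to that end with $d(t_m)\to d_+$. Near the end, (3) gives

$$d_+-d(t+a_i)\le\kappa^{-1}(d_+-d(t)).$$

Therefore $d(t_m+b)\to d_+$ for every $b\in\Sigma$.

Let $\varepsilon>0$. Since $\Sigma-\Sigma$ is dense in $G$, finitely many intervals $[b,b+\varepsilon]$ with $b\in\Sigma-\Sigma$ cover $G\cap[0,A]$. Translating them by a suitable common $c\in\Sigma$ gives a cover of $G\cap[c,c+A]$ with all left endpoints in $\Sigma$.

Monotonicity of $\psi$ gives $d\ge d(t_m+b)-\varepsilon$ on $t_m+[b,b+\varepsilon]$. Hence

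$$d_-=\lim_m\ \inf_{W_{t_m+c}}d\ \ge\ d_+-\varepsilon.\qquad ∎$$

*Proof of Theorem 1.* Let $u$ be the profile of $\tilde J$.

In case (a), let $\Omega$ be the half-line on which $u$ takes the observed values of $F_k$. All steps are negative. For $t>T+A$, repeated use of (3) writes $d(t)$ as an average of values on $W_T$, so Lemma 4 applies at $-\infty$. This argument does not use the behaviour of $v$ at $+\infty$.

In cases (b) and (c), $\Omega=\mathbb R$. If $r_k\le r_*$, then $\phi'(0)\ge0$ and so $\phi(q_0)>\phi(0)$. By Lemma 3, Lemma 4 applies at $+\infty$. If $X<\infty$ and $r_k>r_*$, reflection reverses the sign of $\phi'(0)$, and the same argument applies.

In every case $d$ is constant on each coset of $G$ within $\Omega$. Thus $u(t+a_i)=v(\psi(t)+a_i)$, which says that all forces agree. If $G=\mathbb R$, then $u$ is a translate of $v$ on $\Omega$. Continuity of $u$ has not been used.

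For (d), choose $0<q<s_*<\bar q$ with $\phi(q)=\phi(\bar q)$. The profiles $e^{qt}$ and $e^{\bar qt}$ both have the record $N(x)=\phi(q)x$.

For (e), let $v=e^{qt}$ with $\phi'(q)\ne0$. Some step is positive, so the greatest real root $q^+$ of $\phi(s)=\phi(q)$ has $\phi'(q^+)>0$. By simultaneous approximation there are $y_m\to\infty$ with $e^{\mathrm iy_ma_j}\to1$ for all $j$. Then $\phi(\cdot+\mathrm iy_m)\to\phi$ locally uniformly, and Hurwitz's theorem gives nonreal roots $s$ with $\operatorname{Re}s$ arbitrarily near $q^+$.

For such a root, incommensurability gives $\phi(\operatorname{Re}s)>\operatorname{Re}\phi(s)=\phi(q^+)$. We may therefore fix one with $\operatorname{Re}s>q^+\ge q$.

Given $T$, the function $u=e^{qt}+\varepsilon\operatorname{Re}e^{st}$ has positive derivative on $(-\infty,T+A]$ for small $\varepsilon>0$. It extends to a regular profile and satisfies $Pu=\phi(q)u$ for $t\le T$. For large $T$ this covers all moments up to $M_0$. If the forces agreed at all small moments, $d$ would be periodic near $-\infty$. Since $d\to0$, it would vanish there, which is false. ∎

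*Proof of Theorem 2.* (i) Put $f=N^{-1}$, so that $f'(y)=1/\phi(q)+O(y^\gamma)$, and let $s=q(1+\gamma)$. Since $\phi$ is decreasing, we can fix $\theta$ with $\phi(s)/\phi(q)<\theta<1$. For $t\le0$ we have $|S(e^{qt})-e^{qt}|\le Ce^{st}$.

Consider the continuous functions on $(-\infty,T]$ with

$$|u-e^{qt}|\le Ce^{st}/(1-\theta).$$

For $T$ sufficiently negative they are positive and satisfy $\phi(s)f'(Pu)\le\theta$. Thus $S$ maps this set to itself and contracts the norm $\sup e^{-st}|\cdot|$. So $v_m=S^m(e^{qt})$ converges geometrically on $(-\infty,T]$ to a fixed point $v$.

The functions $y_m=v_m'-qe^{qt}$ satisfy

$$y_{m+1}=f'(Pv_m)\,Py_m+\big(\phi(q)f'(Pv_m)-1\big)\,qe^{qt}.$$

The last term is $O(e^{st})$ uniformly in $m$, and hence so is $y_m$. Therefore $v$ is Lipschitz, and $y=v'-qe^{qt}=O(e^{st})$ solves the corresponding fixed-point equation almost everywhere. That equation is a contraction in the weighted $L^\infty$ norm and preserves continuity. It follows that $v\in C^1$ and $v'/v\to q$ at $-\infty$.

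The value $Su(t)$ depends only on values of $u$ at or below $t-\min_{i\in I}|a_i|$. Geometric convergence, continuity of $v'$ and the inequality $v'>0$ therefore propagate to every left half-line. A finite limit $\ell=v(+\infty)$ would satisfy $N(\ell)=\phi(0)\ell$, which is excluded. So $v$ is a profile, and it has all the regularity used in Theorem 1(a).

(ii) Normalize $v(0)=x_*$ and put $c=v^{-1}(\ell)$. By induction, $w_m$ is nondecreasing in both $t$ and $m$, and $w_m\le v(\cdot+c)$. Its limit $w^\ell$ solves (1) on $t<0$ and tends to $0$ at $-\infty$. It is positive, because $N(w^\ell(t))\ge r_jw^\ell(t+a_j)$ for a positive step $a_j$.

Apply Lemma 3 to $w^\ell$ with $T=0$. On $[0,A]$ the displacement is $c-t$, so

$$v(t+c-A)\le w^\ell(t)\le v(t+c)\qquad(t\le0).$$

Once $c>A$, this gives $0\le t_\ell+c\le A$. For $t<-t_\ell$, the function $w^\ell(\cdot+t_\ell)$ thus solves (1) and lies between $v(\cdot-A)$ and $v(\cdot+A)$.

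As $\ell\to X$ we have $-t_\ell\to\infty$, so every Helly limit is a nondecreasing solution on $\mathbb R$ with these bounds. By the proof of Theorem 1 it is a translate of $v$. It crosses $x_*$ at $0$, so it equals $v$. Pointwise convergence of monotone functions to a continuous limit is locally uniform. The reflected case is identical. ∎

*Proof of Theorem 3.* If $q_0>s_0$, then $\phi(q_0)>\phi(0)$, and Lemmas 3 and 4 give uniqueness.

Next let $q_\infty<s_*<q_0$, and let $u$ be any profile with record $N$. In Lemma 2, $q_0$ is the greatest root at $-\infty$ and $q_\infty$ is the least root at $+\infty$. Hence $d(t)\ge-o(|t|)$ at both ends. For $\eta>0$, the function $d(t)+\eta|t|$ therefore attains its minimum at some $t_\eta$.

Put $\Phi(y,\rho)=\sum_{i\in I} r_iv(y+\rho a_i)$. If $|t_\eta|>A$, minimality gives

$$\Phi(\psi(t_\eta),1)=Pu(t_\eta)\ge\Phi\big(\psi(t_\eta),\,1-\eta\operatorname{sgn}t_\eta\big). \tag{5}$$

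Uniformly for $\rho$ near $1$, the ratio $\partial_\rho\Phi/v'(y)$ tends to $\phi'(\rho q_0)>0$ as $y\to-\infty$, and to $\phi'(\rho q_\infty)<0$ as $y\to+\infty$. So (5) confines $t_\eta$ to a fixed compact set for small $\eta$.

Letting $\eta\to0$ shows that $d$ attains its infimum at some $t_0$. By (3), it does so throughout $t_0+\Sigma$. This set is dense, since $G=\mathbb R$ and there are steps of both signs. Thus $d$ is constant.

In the remaining cases we construct other solutions. Let $\sigma$ be the smaller root of $\phi=\phi(q_0)$ and $\tau$ the larger root of $\phi=\phi(q_\infty)$. Since $q_0<s_0$, we have $0<\sigma<s_*<\tau$. There are two possibilities.

- If $q_\infty>s_*$, then $\tau=q_\infty$. Put $z=e^{\sigma t}$ and call $+\infty$ the *fixed end*.
- If $q_0,q_\infty<s_*$, then $\sigma=q_0$. Put $z=e^{\tau t}$ and call $-\infty$ the fixed end.

Call the other end *free*. By the rate assumption, $v$ is asymptotic to a multiple of $e^{q_0t}$ at $-\infty$ and of $e^{q_\infty t}$ at $+\infty$. For $f=N^{-1}$ we have $f'(Pv)=v'/Pv'$. So $f'$ is positive and continuous, and tends at a power rate to $1/\phi(q_0)$ at $0$ and to $1/\phi(q_\infty)$ at $\infty$.

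For small $\delta>0$ put

$$\omega_0=e^{(\sigma+\delta)t}+e^{(\tau-\delta)t}.$$

At the free end $\omega_0=o(z)$. At the fixed end $z=o(\omega_0)$ and $\omega_0=o(v)$.

*Step 1: an approximate solution.* We have $S(v+\varepsilon z)-(v+\varepsilon z)=\varepsilon(\bar f'Pz-z)$, where $\bar f'$ is the mean of $f'$ over $[Pv,P(v+\varepsilon z)]$. At the free end, $\bar f'Pz/z\to1$ exponentially fast in $t$, uniformly for $0<\varepsilon\le1$. For small enough $\delta$ it follows that

$$|S(v+\varepsilon z)-(v+\varepsilon z)|\le C_0\,\varepsilon\,\omega_0\qquad(0<\varepsilon\le1). \tag{6}$$

*Step 2: a contracting weight.* Define the Markov operator $Qg=P(v'g)/Pv'$. Its jump probabilities are bounded below. Put $\zeta=\omega_0/v'$. Since $\phi(\sigma+\delta)<\phi(q_0)$ and $\phi(\tau-\delta)<\phi(q_\infty)$, there is $\theta_0<1$ such that $Q\zeta\le\theta_0\zeta$ outside a compact interval $E$.

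By the supermartingale inequality, the chain started at $t$ hits $E$ with probability at most $\zeta(t)/\min_E\zeta$. This tends to $0$ at the fixed end. From any point of $E$, the chain can reach a region where this probability is below $1/2$, in boundedly many jumps and with probability bounded below. The expected number $V(t)$ of visits to $E$ is therefore bounded, and so $V\le C\zeta$.

Since $QV=V-1_E$, for large $B$ and some $\theta<1$ we have

$$Q(\zeta+BV)\le\theta_0\zeta+BV\le\theta(\zeta+BV).$$

Hence $\omega=v'(\zeta+BV)$ satisfies $\omega_0\le\omega\le C\omega_0$ and $f'(Pv)P\omega\le\theta\omega$.

*Step 3: a fixed point.* Put $\theta'=(1+\theta)/2$ and $R=C_0/(1-\theta')$. Let $\mathcal B_\varepsilon$ be the convex set of continuous nondecreasing functions with $|u-v-\varepsilon z|\le R\varepsilon\omega$. It is complete for the distance $\sup|u-\tilde u|/\omega$.

Since $R\omega\le z/2+Cv$, its members satisfy $v/2\le u\le2(v+z)$ for small $\varepsilon$. They also tend to $v$ locally uniformly as $\varepsilon\to0$. Because $f'$ has positive limits at $0$ and $\infty$, the ratio $f'(Pu)/f'(Pv)$ tends to $1$, uniformly in $t$ and in $u\in\mathcal B_\varepsilon$.

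For small $\varepsilon$, Step 2 now shows that $S$ contracts distances by the factor $\theta'$. By (6) it maps $\mathcal B_\varepsilon$ to itself. Let $u_\varepsilon$ be its fixed point.

If $u_\varepsilon$ were constant on an interval, (1) would make it constant on each translate of that interval by $\Sigma$, and hence on $\mathbb R$. This contradicts its bounds. So $u_\varepsilon$ is a profile with record $N$.

At the free end $u_\varepsilon-v\sim\varepsilon z$, so these profiles are distinct. At the fixed end $u_\varepsilon\sim v$, so none is a translate of another. ∎

For two muscles with $F_j=h(F_k)$, the iteration of Theorem 2(i) is $S^m(e^{qt})=h^{-m}(h'(0)^me^{qt})$. Inverting it gives the formula of [1], with exponent $1/q$.

Muscles of different sizes need no new argument. For $K=\sum c_iJ(F_i/\alpha_i)$ with $c_i,\alpha_i>0$, equation (1) holds for the scaled forces $F_i/\alpha_i$, with weights $r_i\alpha_i$ and steps $\log(b_i/b_k)$, where $b_i=r_i\alpha_i/c_i$. The theorems then compare $b_k$ with the largest $b_i$ and with the geometric mean of the $b_i$ under these weights.

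For a regular cost, a single force transducer is thus best placed on the muscle with the largest moment arm. A submaximal record from that muscle already determines all the forces over the recorded range. Such a record cannot test the optimization hypothesis beyond the elementary conditions of Theorem 2(i), since every curve satisfying them is optimal for some cost. Sensitivity to measurement noise and the borderline exponents excluded in Theorem 3 are not treated here.
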